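# The convergence of three gradient exchange processes: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

D'Aspremont and Tulkens (1980) showed that three processes of gradient type (WMP, M70 and MDP) have unique solutions which converge to Pareto efficient allocations. Their setting is a pure exchange economy with $C^2$, strictly concave and monotone utilities satisfying a boundary condition. This note gives one short proof for all three processes, under the same assumptions. An inequality for a squared distance shows that at most one feasible allocation can be at least as good as every point of a solution. Convergence and efficiency both follow from this fact. The proof needs no stability theorem, no continuity in the initial allocation, and no first order characterization of efficiency.

## 1. Introduction

The convergence of exchange and planning processes is traditionally proved by taking a sum of utilities as a Lyapunov function (see, e.g., Uzawa 1962, Champsaur et al. 1977, or more recently Cassese and Pin 2018). One shows that every accumulation point of a solution is a rest point, that every rest point is efficient, and finally that the accumulation point is unique. D'Aspremont and Tulkens (1980) follow this plan for their welfare maximization process "WMP", for the "M70" process of Malinvaud (1970–1971), and for the "MDP" process (Drèze and de la Vallée Poussin 1971; Malinvaud 1972, Chapter 8).

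We show that, for these processes, the three steps can be replaced by one. If two different allocations were at least as good as all the points of a solution, then a squared distance from the solution to their midpoint would fall at a rate bounded away from zero forever. This is absurd, and the theorem follows.

Differentiating the squared distance to a better point is a classical device for gradient flows, known as Fejér monotonicity (see Bruck 1975, or Daniilidis et al. 2010, Proposition 6.2). The closest work is that of Attouch and Goudou (2014) and Attouch et al. (2015). They apply it, together with Opial's lemma, to the points that dominate a whole trajectory of a different system, multiobjective steepest descent. The present note adds two observations. A single distance inequality covers the three exchange processes, provided the numéraire is left out of the distance for MDP.[^1] Applied at a midpoint, this inequality settles convergence and efficiency together.

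Section 2 describes the economy and the processes. Section 3 contains two short computations, and Section 4 the proof. The remainder is not needed for the proof: Section 5 recovers the gradient interpretation, and Section 6 offers a comparison and two by-products.

[^1]: The numéraire is left out in a similar way in the study of the tâtonnement with normalized prices; see Arrow et al. (1959).

## 2. A common form for three processes in a pure exchange economy

There are $n$ agents, indexed by $i$ or $j$, and $m$ commodities, indexed by $h$. Total resources are $\omega\in\mathring{\mathbb R}^m_+$, where $\mathring{\mathbb R}^m_+$ is the open positive orthant. The feasible allocations form the convex set
$$\mathring X=\Big\{x\in(\mathring{\mathbb R}^m_+)^n \;\Big|\; \sum_i x_i=\omega\Big\}.$$
Writing $u_{ih}=\partial u_i/\partial x_{ih}$, we make the assumptions of d'Aspremont and Tulkens:

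(i) Each utility function $u_i:\mathring{\mathbb R}^m_+\to\mathbb R$ is $C^2$ and strictly concave.

(ii) Everywhere, $u_{ih}\ge0$ for all $h$, and $u_{i1}>0$.

(iii) If $x^k\in\mathring X$ and $x^k_{ih}\to0$ for some $i$ and $h$, then $u_i(x_i^k)\to-\infty$.

Each process rescales the gradient of $u_i$ by a positive $C^1$ factor $\mu_i(x_i)$:
$$\mu_i=\lambda_i\ \ \text{(WMP)},\qquad \mu_i=1/\|\nabla u_i\|\ \ \text{(M70)},\qquad \mu_i=1/u_{i1}\ \ \text{(MDP)},$$
where the $\lambda_i>0$ are given constants. Put
$$p_i=\mu_i\nabla u_i,\qquad \bar p=\frac1n\sum_j p_j,\qquad q_i=p_i-\bar p .$$
Since $\sum_i q_i=0$, we have
$$S\overset{\text{def}}{=}\sum_i\|q_i\|^2=\sum_i p_i\cdot q_i. \tag{1}$$
With $e_1$ the first unit vector of $\mathbb R^m$, the processes are as follows.

*WMP and M70 processes:*
$$\dot x_i=q_i\qquad\forall\, i. \tag{2}$$

*MDP process:*
$$\dot x_i=q_i+(\delta_iS-p_i\cdot q_i)\,e_1\qquad\forall\, i, \tag{3}$$
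where the constants $\delta_i\ge0$ sum to one.

For MDP, $p_i$ is the vector of marginal rates of substitution, so that $p_{i1}=1$ and $q_{i1}=0$. Thus (2) and (3) are the systems (8), (9) and (13)–(14) of d'Aspremont and Tulkens. Solutions take their values in $(\mathring{\mathbb R}^m_+)^n$. By (1), $\sum_i\dot x_i=0$, so a solution starting in $\mathring X$ remains there as long as it is defined.

Let $W(x)=\sum_i\lambda_iu_i(x_i)$, where we take $\lambda_i=1$ for M70 and MDP. For $x,z\in\mathring X$, let $z\succeq x$ ("$z$ is at least as good as $x$") mean
$$W(z)\ge W(x)\ \ \text{(WMP)},\qquad u_i(z_i)\ge u_i(x_i)\ \ \forall\, i\ \ \text{(M70 and MDP)}.$$
With either meaning the relation is transitive, it holds whenever $z$ Pareto dominates $x$, and
$$z\succeq x\quad\Longrightarrow\quad\sum_i\mu_i(x_i)\,[u_i(x_i)-u_i(z_i)]\le0. \tag{4}$$

## 3. Two properties of the solutions

In this section $x(\cdot)$ is any solution of one of the three processes, with $x(0)\in\mathring X$.

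**Lemma 1** *If $t'\ge t$, then $x(t')\succeq x(t)$.*

**Proof** We have $\mu_i\dot u_i=p_i\cdot\dot x_i$. Using (1) for WMP, $\|p_j\|=1$ for M70, and $p_{i1}=1$ for MDP, we obtain
$$\begin{aligned}
&\text{WMP:} && \dot W=\sum_i p_i\cdot q_i=S\ge0,\\
&\text{M70:} && \mu_i\dot u_i=1-p_i\cdot\bar p=\frac1{2n}\sum_j\|p_i-p_j\|^2\ge0,\\
&\text{MDP:} && \mu_i\dot u_i=\delta_iS\ge0.
\end{aligned}\tag{5}$$
■

Let $H$ be the set of all commodities for WMP and M70, and the set of commodities $h\ne1$ for MDP. For $z\in\mathring X$, define
$$D_z(t)=\frac12\sum_i\sum_{h\in H}\big(x_{ih}(t)-z_{ih}\big)^2\ \ge 0.$$

**Lemma 2** *For every $z\in\mathring X$,*
$$\dot D_z\le\sum_i\mu_i(x_i)\,[u_i(x_i)-u_i(z_i)]. \tag{6}$$

**Proof** We have $\dot x_{ih}=q_{ih}$ for $h\in H$, and $q_{ih}=0$ for $h\notin H$. Hence
$$\dot D_z=\sum_i q_i\cdot(x_i-z_i)=\sum_i p_i\cdot(x_i-z_i),$$
where $\bar p$ drops out because $\sum_i(x_i-z_i)=0$. By concavity, $\nabla u_i(x_i)\cdot(x_i-z_i)\le u_i(x_i)-u_i(z_i)$. ■

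## 4. The convergence of the three processes

The only result we borrow is the basic theorem on differential equations (Hirsch and Smale 1974, Chapter 8). If $F$ is a $C^1$ vector field on an open subset $G$ of a Euclidean space, then $\dot x=F(x)$, $x(0)=x^0\in G$, has a unique solution on a maximal interval $[0,\beta)$; and $\beta=\infty$ if that solution stays in a compact subset of $G$.

The following statement comprises Propositions 1, 2 and 3 of d'Aspremont and Tulkens. Some of the $\delta_i$ may be zero.

**Proposition 1** *Assume (i)–(iii). Each of the WMP, M70 and MDP processes has, from any $x^0\in\mathring X$, exactly one solution $x(\cdot):[0,\infty)\to\mathring X$. This solution converges to a Pareto efficient allocation $x^*\in\mathring X$.*

**Proof**

1. *Existence.* The right hand sides of (2) and (3) are $C^1$, so there is a unique maximal solution. By Lemma 1 it stays in the bounded set
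$$K=\{x\in\mathring X\mid W(x)\ge W(x^0)\}.$$
On $\mathring X$ we have $u_j(x_j)\le u_j(\omega)$ for all $j$, by (ii). So by (iii), $W\to-\infty$ along any sequence in $\mathring X$ of which some coordinate tends to zero. Hence $K$ is compact, and the solution is defined for all $t\ge0$.

2. *Convergence.* Call $z\in\mathring X$ an *upper bound* if $z\succeq x(t)$ for all $t\ge 0$.

   (a) *There is at most one upper bound.* Suppose that $y\ne z$ are two of them, and let $w=\frac12(y+z)$. By strict concavity, the numbers
   $$\varepsilon_i=u_i(w_i)-\tfrac12u_i(y_i)-\tfrac12u_i(z_i)$$
   are nonnegative and not all zero. Therefore $\sum_i\varepsilon_i\mu_i(x_i)$ has a minimum $c>0$ on $K$. Applying (6) to $w$, and then (4) to $y$ and to $z$, we get for all $t$
   $$\dot D_w\le\sum_i\mu_i\big[u_i(x_i)-\tfrac12u_i(y_i)-\tfrac12u_i(z_i)\big]-\sum_i\varepsilon_i\mu_i\le-c.$$
   This is impossible, since $D_w\ge0$.

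   (b) By Lemma 1 and the continuity of the $u_i$, every accumulation point of $x(t)$ as $t\to\infty$ is an upper bound. By (a), the solution has just one accumulation point $x^*$ in the compact set $K$, so it converges to $x^*$. Any feasible $z\succeq x^*$ is also an upper bound, and hence equals $x^*$. In particular, no feasible allocation Pareto dominates $x^*$. ■

Step 2(b) shows that $z\succeq x^*$ implies $z=x^*$. For WMP this is the following statement.

**Corollary 1** *Under (i)–(iii), every solution of the WMP process starting in $\mathring X$ converges to the unique maximizer of $W$ on $\mathring X$.*

The strict monotonicity lemmas of d'Aspremont and Tulkens were not needed above. They now follow as consequences.

**Corollary 2** *Under (i)–(iii), at any $x^0\in\mathring X$, the WMP process has $\dot W>0$ unless $x^0$ maximizes $W$. The M70 process, and the MDP process with all $\delta_i>0$, have $\dot u_i>0$ for all $i$ unless $x^0$ is efficient. In the excepted cases these derivatives are zero.*

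**Proof** By (5), the derivatives in question are positive if $S(x^0)>0$, and zero if $S(x^0)=0$. In the first case the solution improves on $x^0$, so $x^0$ is not an excepted point. In the second case the solution is constant, so $x^0=x^*$ is an excepted point, by Proposition 1 and Corollary 1. ■

## 5. The three processes as gradient processes

For completeness we recover, in the present notation, the interpretation given by d'Aspremont and Tulkens. Orthogonal projection onto the subspace $\sum_i\dot x_i=0$ subtracts the mean over agents. Hence (2) is the projected gradient of $\sum_i\mu_iu_i$, with the weights $\mu_i$ frozen at their current values.

For MDP, fix $\hat x\in\mathring X$ and freeze the weights there. Let $x_{i1}=f_i(x_{i2},\dots,x_{im})$ describe the indifference surface of agent $i$ near $\hat x_i$, and let $s=\omega_1-\sum_jf_j$. At $\hat x$ we have $s=0$ and $\partial s/\partial x_{ih}=-\partial f_i/\partial x_{ih}=p_{ih}$ for $h\neq1$.

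Now substitute $x_{i1}=f_i+\delta_is$ in $\sum_i\mu_iu_i$. Since $u_i$ is constant on its indifference surface, the differential of the resulting function at $\hat x$ is
$$\Big(\sum_i\mu_iu_{i1}\delta_i\Big)\,ds=ds.$$
The projected gradient is therefore $\dot x_{ih}=q_{ih}$ for $h\ne1$. In that direction $\dot x_{i1}=\dot f_i+\delta_i\dot s=-p_i\cdot q_i+\delta_iS$, which gives (3).

## 6. Concluding remarks

The existence part of our proof is that of d'Aspremont and Tulkens, carried out once for all three processes. The saving lies in the convergence part. Their argument uses strict monotonicity, continuity of solutions in $x^0$, Theorem 6.1 of Champsaur et al. (1977), the first order conditions for efficiency, and a final appeal to strict concavity. That route can be shortened by passing to the limit along times at which $\dot W\to0$. One must then still identify the zeros of $\dot W$, prove them efficient, and rule out other accumulation points. Here Lemma 2 and step 2(a) do the work of all these steps, and neither rest points nor limits of derivatives are considered. On the other hand, Lemma 2 relies on the gradient form of the processes, whereas the Lyapunov route applies to more general trading rules.

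Inequality (6) has two further consequences. First, Proposition 1 remains true if "strictly concave" is replaced by "concave" in (i). Only step 2 changes, and the usual Fejér argument takes its place. An accumulation point $x^*$ is an upper bound, so $D_{x^*}$ is nonincreasing by (4) and (6), and hence tends to zero. For MDP, any two accumulation points then agree in the commodities $h\ne1$ and give the same utilities, so they coincide because $u_{i1}>0$. Thus $x(t)\to x^*$ in all three cases. For any $z\in\mathring X$, the right hand side of (6) now has a limit, which cannot be negative since $D_z\ge0$. So $x^*$ maximizes $\sum_i\mu_i(x_i^*)u_i$ on $\mathring X$, and is efficient.

Second, one obtains the rate of convergence that is customary for convex gradient flows (see Yin 2025 for a multiobjective version). Let $\gamma>0$ be the least value of the ratios $\mu_i/\lambda_i$ on $K$, so that $\gamma=1$ for WMP. Since $x^*\succeq x(t)$, (6) gives $\dot D_{x^*}\le-\gamma\,[W(x^*)-W(x(t))]$. The bracket is nonincreasing in $t$, so integration yields, for each of the three processes and all $t>0$,
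$$W(x^*)-W(x(t))\le\frac{\|x^0-x^*\|^2}{2\gamma t}.$$
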